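\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\io}{\int_\Omega}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}

\title{Stockpiling of the signal in the long-horizon optimal control\\ of chemotaxis-consumption models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, for long horizons $T$, the bilinear optimal control problem of Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho for
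\[
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v=-u^sv+fv
\]
in a bounded domain of $\R^3$. The cost measures $u-u_d$ in $L^{sq}$ and $f$ in $L^q$, where $s\ge1$ and $q>5/2$ ($q<4$ if $s=1$). The control is unconstrained, acts on the whole domain and has a small weight. The target $u_d(x)$ is $C^2$, positive and nonconstant, and is compatible with the boundary condition and the cell mass. Suppose that $v$ is not penalized. If an explicit function $W$ of one variable stays above its limit at infinity, the optimal value is $\ell T+O(1)$, with $\ell$ given by a convex problem. The optimal density and control then approach fixed profiles, but the optimal concentration $v$ escapes to infinity with $T$. If $W$ goes below that limit, $v$ stays bounded in $L^2$ during a fixed fraction of the horizon. In the first case we find the size of the stock, with explicit constants, in two regimes. A small penalty $\gamma$ on $v$ gives $v\approx C\gamma^{-1/3}$ when $T\gg\gamma^{-1/3}$. Without this penalty, for cells initially at rest at the target, $v\approx CT^2\sin^2(\pi t/T)$ when first the weight of the control tends to zero and then $T\to\infty$.
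\end{abstract}

\noindent{\bf Key words.} chemotaxis, consumption, bilinear control, turnpike property, dissipativity.

\noindent{\bf MSC codes.} 49J20, 49K20, 35B40, 35Q92, 92C17.

\section{Introduction}

In chemotaxis-consumption models, which go back to Keller and Segel \cite{KS}, cells climb the gradient of a chemical signal that they also eat. Let $\Omega\subset\R^3$ be a bounded domain with boundary $\Gamma$, and let $Q=(0,T)\times\Omega$. Guill\'en-Gonz\'alez and Corr\^ea Vianna Filho \cite{GV1,GV2} steer the cell density $u$ through a growth rate $f$ for the concentration $v$. When the control acts on all of $\Omega$, their system is
\begin{equation}\label{P}
\left\{\begin{array}{l}
\partial_tu-\Delta u=-\nabla\cdot(u\nabla v),\qquad \partial_tv-\Delta v=-u^sv+fv,\\[2pt]
\dn u|_\Gamma=\dn v|_\Gamma=0,\qquad u(0)=u^0,\quad v(0)=v^0 .
\end{array}\right.
\end{equation}

The case $f=0$, $s=1$ is now well understood. Tao and Winkler \cite{TW} constructed weak solutions in convex domains for which $v$ dies out and $u$ becomes uniform. General domains and dimensions are treated in \cite{LW}, and Shi, Wang and Yang \cite{SWY} recently obtained global classical solutions for large data. A nonuniform distribution of cells therefore lasts only if the signal is continually replaced.

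Work on the bilinear optimal control of three-dimensional chemotaxis systems deals with a fixed horizon. Existence of minimizers and optimality conditions are proved in \cite{GMR,GMRV} for chemorepulsion, in \cite{LV} for a model with a fluid, and in \cite{GV2} for \eqref{P}. In \cite{GV2} the density is tracked in $L^{sq}$ and the control is measured in $L^q$, in order to meet a regularity criterion. The weight of $v$ in the cost is allowed to vanish.

For long horizons one expects a turnpike: optimal solutions stay near an optimal steady state \cite{PZ,TZ}. Recent results of this kind include a global exponential estimate for the viscous Burgers equation \cite{TZZ} and a polynomial estimate for oscillating linear systems \cite{ZT}. Closer to what we find are the partial turnpikes of \cite{FFOW,Tr}, for ordinary differential equations, in which some coordinates drift linearly in time. We know of no earlier long-horizon result for the optimal control of \eqref{P}.

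We ask what it costs to hold the cells in a given pattern for a long time, and how much chemical an optimal policy keeps. It turns out that there may be no optimal steady state, and that it can be optimal to build an unbounded stock of chemical. The cells feel only $\nabla v$, whereas the control is $f=u^s+(\partial_tv-\Delta v)/v$, so a large stock makes gradients cheap. To first order, the price of building the stock is refunded when it is used up at the end. The main difficulty is that the available regularity estimates for $u$ degenerate as $v\to\infty$. We must show without them that neither fast oscillations nor regions free of cells can lower the cost.

\subsection{Main contributions of the paper}

Our standing assumptions are
\begin{equation}\label{hyp}
\begin{array}{c}
\Gamma\in C^{2,1},\qquad s\ge1,\qquad q>5/2,\qquad q<4\ \text{ if } s=1,\qquad T\ge1,\\[2pt]
u^0,v^0,u_d\in C^2(\overline\Omega)\text{ have zero normal derivative},\qquad v_d\in L^2(\Omega),\\[2pt]
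u^0\ge0,\ v^0>0,\ u_d>0\text{ in }\overline\Omega,\qquad u_d\text{ is not constant},\qquad \io u_d=\io u^0 .
\end{array}
\end{equation}
We write $p=sq$, $\beta=s(q-1)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. For an interval $I$, let $X_r(I)=L^r(I;W^{2,r}(\Omega))\cap W^{1,r}(I;L^r(\Omega))$. After division by the weight of the control, the functional of \cite{GV2} is
\[
J_T=\int_0^T\Big(L(u,f)+\frac\gamma2\|v-v_d\|_2^2\Big)dt,\qquad
L(u,f)=\frac Kp\|u-u_d\|_p^p+\frac1q\|f\|_q^q ,
\]
with $K>0$ and $\gamma\ge0$. A large $K$ means a cheap control.

\begin{definition}[\bf Optimal solution]
A triple $(u,v,f)\in X_q(0,T)^2\times L^q(Q)$ is \emph{admissible} if $u,v\ge0$ and \eqref{P} holds. An \emph{optimal solution} is a global minimizer of $J_T$ among admissible triples. The minimum is denoted by $J_T^*$.\hfill$\square$
\end{definition}

By \cite{GV2}, an optimal solution exists as soon as there is an admissible triple, which is the case here (Lemma \ref{upper}). Our results apply to every optimal solution.

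Two static objects govern the answer. The first is the convex problem
\begin{equation}\label{static}
\ell=\min\Big\{\frac Kp\|\rho-u_d\|_p^p+\frac1q\|\rho\|_p^p\ :\ \rho\ge0,\ \io\rho=\io u_d\Big\},
\end{equation}
in which the control $f=\rho^s$ only replaces what is eaten. We call its solution $u_*$ and put
\[
b=\beta\io u_*^{\beta-2}|\nabla u_*|^2,\qquad b_d=\beta\io u_d^{\beta-2}|\nabla u_d|^2 .
\]
For the second, let $\psi=\log(u_d/\min u_d)$. The steady states with density $u_d$ have $v=c+\psi$, $c>0$, and their cost is
\[
W(c)=\frac1q\io\Big|u_d^s-\frac{\Delta\psi}{c+\psi}\Big|^q,\qquad W_\infty=\lim_{c\to\infty}W(c)=\frac1q\io u_d^p .
\]
The first contribution is a dichotomy decided by the condition
\begin{equation}\label{H}
W(c)>W_\infty\qquad\text{for all }c>0 .
\end{equation}

\begin{theorem}[\bf Stockpiling criterion]\label{T1}
Assume \eqref{hyp} and $\gamma=0$. There is $K_0=K_0(\Omega,s,q,u_d)$ such that the following holds for each $K\ge K_0$, with constants $C,\delta>0$ independent of $T$.
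\begin{enumerate}
\item[(a)] If \eqref{H} holds, then $|J_T^*-\ell T|\le C$, and every optimal solution satisfies
\begin{equation}\label{turnpike}
\int_0^T\Big(\|u-u_*\|_p^p+\|f-u_*^s\|_q^q+\frac1{1+\min_{\overline\Omega}v(t)}\Big)dt\le C .
\end{equation}
\item[(b)] If $W(c)<W_\infty$ for some $c>0$, then $J_T^*\le(\ell-\delta)T+C$, and every optimal solution satisfies
\[
\int_0^T\frac{dt}{1+\|v(t)\|_2}\ge\delta T-C .
\]
\end{enumerate}
\end{theorem}

In case (a), $\min v\le M$ during a total time of at most $C(1+M)$. Thus $v$ is at least of order $T$, in the whole domain, for most of the horizon. In case (b), $\|v\|_2\le2/\delta$ during a time of at least $\delta T/2-C$.

\begin{remark}
Both cases occur. Convexity and an integration by parts give
\begin{equation}\label{Pc}
W(c)-W_\infty\ge P(c):=-\io\frac{u_d^\beta\Delta\psi}{c+\psi}=\io u_d^\beta\,\frac{\beta(c+\psi)-1}{(c+\psi)^2}\,|\nabla\psi|^2 ,
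\end{equation}
which is positive for $c\ge1/\beta$. Using the triangle inequality for $c<1/\beta$, we see that \eqref{H} holds if
$\|\Delta\psi\|_q>2(\beta^{-1}+\max\psi)\|u_d^s\|_q$.
Multiplying $u_d$ by $\lambda>0$ does not change $\psi$, so \eqref{H} holds for every shape of the target when the population is small enough. On the other hand, for the target $\lambda u_d$ the quantity $\lambda^{-\beta}(W(c)-W_\infty)$ tends to $P(c)$ as $\lambda\to\infty$. So (b) applies if $\max\psi<1/\beta$ and $\lambda$ is large.\hfill$\square$
\end{remark}

\begin{remark}
In case (a), Corollary \ref{global} shows that every steady or periodic solution with $v>0$ and the given mass has mean cost strictly greater than $\ell$. The steady states $(\rho_h,h^{-2}+\log\rho_h)$ of Section \ref{sec4} have cost tending to $\ell$. Hence no such solution is optimal.

Some lower bound on $K$ is necessary in (a). For constant initial data and small $K$, the control $f=0$ costs $O(K)$ per unit time, while $\ell$ stays away from zero.\hfill$\square$
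\end{remark}

The second contribution is the size of the stock when $v$ is slightly penalized.

\begin{theorem}[\bf Cube-root law]\label{T2}
Assume \eqref{hyp} and \eqref{H}, fix $K\ge K_0$, and let $V_\gamma=\big(b/(\gamma|\Omega|)\big)^{1/3}$. If $\gamma\to0$ and $\gamma^{1/3}T\to\infty$, then
\[
\frac{J_T^*}T=\ell+\Big(\frac32+o(1)\Big)\big(b^2|\Omega|\gamma\big)^{1/3},
\qquad\frac1T\int_0^T\Big\|\frac{v}{V_\gamma}-1\Big\|_2^2dt\to0
\]
for any choice of optimal solutions.
\end{theorem}

The third contribution describes how the stock is built and spent, in the limit of a vanishing weight of the control.

\begin{theorem}[\bf Shape of the stock]\label{T3}
Assume \eqref{hyp} and \eqref{H}. Let $\gamma=0$, $u^0=u_d$ and $v^0=c_0+\psi$ with $c_0>0$, and put $A=(q-1)\io u_d^{s(q-2)}$. Then, for any choice of optimal solutions,
\[
\lim_{T\to\infty}\ \limsup_{K\to\infty}\ \max_{\overline Q}\Big|\frac{v(t,x)}{T^2}-\frac{b_d}{2\pi^2A}\sin^2\frac{\pi t}T\Big|=0 .
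\]
\end{theorem}

\begin{remark}
We do not prove a quadratic law for fixed $K$; there we only have the lower bound of order $T$ given by \eqref{turnpike}. Nor do we treat localized controls, the case in which $W$ attains the minimum value $W_\infty$, or the case $s=1$, $q\ge4$. The restriction $q<4$ is used only in Lemma \ref{fine}.\hfill$\square$
\end{remark}

Section \ref{sec2} collects preliminary results. Section \ref{sec3} contains the main estimate, a dissipation inequality that is uniform in the size of $v$. Deducing a turnpike from such an inequality is a known method \cite{W,TZh}; the work lies in establishing it. Theorem \ref{T1} is proved in Section \ref{sec4}, and Theorems \ref{T2} and \ref{T3} in Section \ref{sec5}. The appendix proves a linear lemma.

\section{Notation and preliminary results}\label{sec2}

From now on $K\ge1$. In Sections \ref{sec2} and \ref{sec3}, unless stated otherwise, $C$ depends only on $\Omega,s,q,u_d$. In particular it does not depend on $K$. We use maximal $L^r$ regularity for the Neumann heat equation, and the following embeddings on bounded intervals (see \cite{LSU,GV2}):
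\[
X_2(I)\hookrightarrow C(\overline I;H^1),\qquad \|\nabla w\|_{L^5(I\times\Omega)}\le C\|w\|_{X_{5/2}(I)},
\]
and $X_q(I)\hookrightarrow C(\overline I\times\overline\Omega)\cap L^2(I;H^1)$ compactly. The next lemma is a Neumann version of classical bounds \cite{Ar}.

\begin{lemma}\label{linear}
Let $0<\delta<\tau$ and $\|g\|_{L^q((0,\tau)\times\Omega)}\le M$. Let $v\in X_q(0,\tau)$ be a nonnegative solution of $\partial_tv-\Delta v=gv$, $\dn v|_\Gamma=0$, and put $m=\|v(0)\|_1$. Then
\[
m/C\le v\le Cm\ \text{ on }[\delta,\tau]\times\overline\Omega,\qquad\|v\|_{X_q(\delta,\tau)}\le Cm,
\]
with $C=C(\Omega,q,M,\delta,\tau)$. If $v(0)=v^0$, this holds with $\delta=0$ and $C$ depending also on $v^0$.
\end{lemma}

By a \emph{solution} on $I$ we mean a triple in $X_q(I)^2\times L^q(I\times\Omega)$ satisfying the equations and boundary conditions in \eqref{P}, with $u\ge0$, $v>0$ and $\io u=\io u_d$. Admissible triples are solutions, by Lemma \ref{linear} and conservation of mass. We set
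\[
\phi(r)=|r|^{p-2}r,\qquad\theta=u_*^\beta,\qquad\Sigma=\io\theta,\qquad\Lambda=\frac\beta{\beta-1}u_*^{\beta-1},
\]
so that $\nabla\theta=u_*\nabla\Lambda$ and $b=\io\nabla u_*\cdot\nabla\Lambda$.

\begin{lemma}\label{lstatic}
Problem \eqref{static} has a unique solution $u_*=G(u_d)$, where $G\in C^1(0,\infty)$ is strictly increasing. The function $K\phi(u_*-u_d)+s\phi(u_*)$ is constant, $\min u_d\le u_*\le\max u_d$, $|\nabla u_*|\le|\nabla u_d|$, and
\begin{equation}\label{BV}
\Big|\io\nabla\Lambda\cdot\nabla\varphi\Big|\le C\|\varphi\|_\infty\qquad\text{for all }\varphi\in H^1\cap L^\infty .
\end{equation}
As $K\to\infty$, $u_*\to u_d$ uniformly, $\ell\to W_\infty$ and $\liminf b\ge b_d>0$.
\end{lemma}

\begin{proof}
Given $d_0>0$, define $G(d)$ by $K\phi(G-d)+s\phi(G)=s\phi(d_0)$. Then $G(d)$ lies between $d$ and $d_0$ and depends continuously on $d_0$. So some $d_0\in[\min u_d,\max u_d]$ gives $\io G(u_d)=\io u_d$. By strict convexity, $G(u_d)$ is the unique minimizer. With $h=1-d/G$, the implicit function theorem and the definition of $G$ give
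\[
G'=\frac{K|h|^{p-2}}{K|h|^{p-2}+s}\in[0,1],\qquad K\phi(h)=s\phi(d_0/G)-s .
\]
Thus $h$ is monotone in $d$ and vanishes only at $d_0$. It follows that $G$ is strictly increasing and that $G'$ has total variation at most $2$.

Hence $\Lambda=H(u_d)$, where $H'$ is continuous, with supremum and variation at most $C$ on a fixed neighborhood of the range of $u_d$. To prove \eqref{BV} we may, by mollification, suppose $H\in C^2$. If $\widetilde H$ is the primitive of $|H''|$ vanishing at $\min u_d$, then
\[
\io|H''(u_d)||\nabla u_d|^2=-\io\widetilde H(u_d)\Delta u_d\le C .
\]
So $\|\Delta\Lambda\|_1\le C$, and \eqref{BV} follows because $\dn\Lambda=0$.

Finally, $K\|u_*-u_d\|_\infty^{p-1}\le C$. This gives the first two limits. The third follows from weak lower semicontinuity in $H^1$.
\end{proof}

For a solution we write
\begin{equation}\label{split}
U=u-u_*,\qquad g=f-u^s,\qquad D=L(u,f)-\ell-\io\theta g .
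\end{equation}
Let $R_r(x,y)=\frac1r|x|^r-\frac1r|y|^r-|y|^{r-2}y(x-y)$. For $r\ge2$ it is comparable to $|y|^{r-2}|x-y|^2+|x-y|^r$.

\begin{lemma}\label{lD}
Every solution satisfies
\begin{equation}\label{Dform}
D=\io\Big(KR_p(u-u_d,u_*-u_d)+s\theta R_s(u,u_*)+R_q(f,u_*^s)\Big),
\end{equation}
\begin{equation}\label{coerc}
K\|U\|_p^p+\|f-u_*^s\|_q^q\le CD,\qquad\|U\|_r^r+\|g\|_r^r\le CD .
\end{equation}
The last estimate holds for $r=q$, and for all $r\in[2,q]$ if $s>1$.
\end{lemma}

\begin{proof}
The two sides of \eqref{Dform} differ by $\io(K\phi(u_*-u_d)+s\phi(u_*))U$, which vanishes because $\io U=0$. Each term in \eqref{Dform} is nonnegative. So $CD$ bounds $K\|U\|_p^p$, and also $\|f-u_*^s\|_r^r$ for $r\in[2,q]$. This settles the case $s=1$.

If $s>1$, then $\min\{U^2,1\}\le CR_s(u,u_*)$, so $\|U\|_2^2\le CD$. For $r\in[2,q]$ we conclude from $|U|^r+|u^s-u_*^s|^r\le C(U^2+|U|^p)$.
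\end{proof}

We measure the stock, its shape and its growth rate by
\[
V(t)=\Big(\frac1\Sigma\io\theta v^2\Big)^{1/2},\qquad z=\frac vV,\qquad\omega=\frac{V'}V .
\]
Note that $V$ is comparable to $\|v\|_2$, that $\io\theta(z^2-1)=0$, and that $\partial_tz-\Delta z=(g-\omega)z$.

\begin{lemma}\label{lV}
Every solution satisfies
\begin{equation}\label{Vid}
\io\theta g-\Sigma\omega=\io\theta|\nabla z|^2+\io z\nabla\theta\cdot\nabla z-\io\theta g(z^2-1)
\end{equation}
and $\omega\le C(1+D^{2/(2q-3)})$. The last exponent is less than one.
\end{lemma}

\begin{proof}
Testing the $v$-equation with $\theta v/V^2$ gives \eqref{Vid}. Since $\|z\|_2\le C$, the Gagliardo--Nirenberg inequality gives
\[
\io\theta gz^2\le C\|g\|_q\|z\|_{2q/(q-1)}^2\le C\|g\|_q\|z\|_{H^1}^{3/q}.
\]
By \eqref{Vid} and Young's inequality, $\omega\le C(1+\|g\|_q^{2q/(2q-3)})$. Now use \eqref{coerc} and $q>5/2$.
\end{proof}

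\section{Dissipation inequality}\label{sec3}

We first treat the solutions with $u\equiv u_d$, and then those with small $D$ and large $V$. For large $K$, compactness reduces the general case to these two.

\subsection{Exact tracking}

If $u\equiv u_d$, then $v=c(t)+\psi$ and $g=g_{c,c'}$, where $g_{c,r}=(r-\Delta\psi)/(c+\psi)$. Let $\theta_d=u_d^\beta$ and $\Sigma_d=\io\theta_d$. For $c\ge0$ and $r\in\R$, define
\[
\cL(c,r)=\frac1q\int_{\{c+\psi>0\}}|u_d^s+g_{c,r}|^q,\qquad V_d(c)=\Big(\frac1{\Sigma_d}\io\theta_d(c+\psi)^2\Big)^{1/2}.
\]
Both $V_d$ and $V_d'$ are continuous and positive on $[0,\infty)$. Let $\sigma_0=\Sigma_dV_d'/V_d$. For $c>0$, put $\cD(c,r)=\io R_q(u_d^s+g_{c,r},u_d^s)$. With $P$ as in \eqref{Pc},
\begin{equation}\label{Lsplit}
\cL-W_\infty=\cD+\io\theta_dg_{c,r}=\cD+r\io\frac{\theta_d}{c+\psi}+P(c).
\end{equation}

By Fatou's lemma, $\cL$ is lower semicontinuous on $[0,\infty)\times\R$. Moreover $\cL(0,0)=\infty$. Otherwise, since $\Delta\psi=0$ a.e.\ on $\{\psi=0\}$, we would have $-\Delta\psi=g\psi$ with $g\in L^q$. Lemma \ref{linear} would then contradict $\min\psi=0$.

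\begin{lemma}\label{reduced}
There are $a_1\in(0,1/2]$, $a_2\le b_d/2$ and $\sigma\in C([0,\infty))$, with $\sigma=\sigma_0$ for large $c$, such that
\begin{equation}\label{redineq}
\cL(c,r)-W_\infty-\sigma(c)r\ge a_1\cD(c,r)+\frac{a_2}{1+V_d(c)}\qquad(c>0,\ r\in\R).
\end{equation}
If \eqref{H} holds, one can take $a_2=a_1$.
\end{lemma}

\begin{proof}
As $c\to\infty$, both $\sigma_0$ and $\io\theta_d/(c+\psi)$ equal $\Sigma_d/c+O(c^{-2})$, and $P(c)=b_d/c+O(c^{-2})$. Also $|r||\Omega|=|\io(c+\psi)g_{c,r}|\le Cc\,\cD^{1/2}$ for $c\ge1$. So there is $c_1\ge1$ such that
\[
\cL-W_\infty-\sigma_0r\ge\cD-\frac Cc\cD^{1/2}+\frac{b_d}c-\frac C{c^2}\ge\frac{\cD}2+\frac{b_d}{2c}\qquad(c\ge c_1).
\]
Since $V_d(c)\ge c$, this has the required form.

For $c\le c_1+1$ we have $\cL\ge|r|^q/C-C$. Hence, for any fixed continuous $\sigma$,
\begin{equation}\label{compactc}
\cL-W_\infty-\sigma r\ge\tfrac12\cL-C,\qquad\cD\le C(1+\cL)\qquad(0<c\le c_1+1).
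\end{equation}
This proves \eqref{redineq} with $\sigma=\sigma_0$, a small $a_1$ and a negative $a_2$.

Now assume \eqref{H}. For each $c\in[0,c_1+1]$ the function $\cL(c,\cdot)$ is convex and lower semicontinuous, and $\cL(c,0)>W_\infty$. It is the supremum of its affine minorants, so there is $\sigma_c\in\R$ with $\inf_r(\cL(c,r)-\sigma_cr)>W_\infty$. By lower semicontinuity and coercivity, the same $\sigma_c$ works near $c$, with a uniform margin.

The inequality is preserved under convex combinations of slopes. So we can glue finitely many $\sigma_c$, and $\sigma_0$ on $(c_1,\infty)$, with a partition of unity. We obtain a continuous $\sigma$, equal to $\sigma_0$ for $c\ge c_1+1$, such that $\cL-W_\infty-\sigma r\ge\delta>0$ for $c\le c_1+1$. Combined with \eqref{compactc}, this gives $\cL-W_\infty-\sigma r\ge(1+\cD)/C$ in that range.
\end{proof}

\subsection{Large concentrations}

Let $I_j=(-j,j)$, $Q_j=I_j\times\Omega$ and $\chi(t)=(1-|t|)_+$. For a solution on $I_6$ put
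\[
e(t)=D(t)+\frac1{1+V(t)},\qquad\nu=\int_{I_6}e\,dt .
\]
The next lemma shows that a finite stock costs at least $b/V$ per unit time, up to a small error. It uses no bound on $u$ beyond \eqref{coerc}.

\begin{lemma}\label{fine}
For every $\eps>0$ there is $\nu_0(\eps)>0$, independent of $K$, with the following property. If $\nu\le\nu_0(\eps)$, then $V\ge1/\eps$ and $\|z-1\|_2\le\eps$ on $I_1$, and
\begin{equation}\label{fineineq}
\int\chi\,(L-\ell-\Sigma\omega)\,dt\ge\int\chi\Big(D+\frac bV\Big)dt-\eps\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=3/10$ if $s>1$, and $\kappa=\min\{3/10,1/q\}$ if $s=1$. By \eqref{hyp}, $1/4<\kappa\le3/10$. Let $\nu$ be small, and let $E=\{u<u_*/2\}\cap Q_5$ be the set where cells are scarce. By \eqref{coerc},
\begin{equation}\label{small}
\|(U,g)\|_{L^{5/2}(Q_6)}\le C\nu^\kappa,\qquad\|(U,g)\|_{L^q(Q_6)}\le C\nu^{1/q},\qquad|E|\le C\nu .
\end{equation}
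Let $m=\|v(-6)\|_1$. By Lemma \ref{linear}, $v$ and $V$ are comparable to $m$ on $Q_5$, and
\[
1/C\le z\le C\ \text{ on }Q_5,\qquad\|\omega\|_{L^q(I_5)}+\|z\|_{X_q(I_5)}\le C .
\]
The definition of $\nu$ then gives $1/m\le C\nu$.

\smallskip\noindent{\bf Step 1: The gradient of $z$ is small where there are cells.}
For $j\in\{3,5\}$, let $0\le\zeta(t)\le1$ be a cutoff supported in $I_j$ and equal to $1$ on $I_{j-1}$. Put $x_j=\|z-1\|_{X_{5/2}(I_j)}$ and $y_j^2=\iint\zeta|\nabla z|^2$. Testing the $u$-equation with $z-1$ gives
\[
V\io u|\nabla z|^2=\frac d{dt}\io U(z-1)-\io U(\partial_tz+\Delta z)+\io\nabla u_*\cdot\nabla z .
\]
Multiply by $\zeta$, integrate, and use \eqref{small} and $1/m\le C\nu$:
\begin{equation}\label{equi}
\iint\zeta u|\nabla z|^2\le C\nu(\nu^\kappa x_j+y_j).
\end{equation}
Outside $E$ we have $u\ge1/C$. On $E$ we have $\iint_E\zeta|\nabla z|^2\le|E|^{3/5}\|\nabla z\|_{L^5(Q_j)}^2$. Hence, by Young's inequality,
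\begin{equation}\label{yj}
y_j^2\le C\big(\nu^{1+\kappa}x_j+\nu^2+\nu^{3/5}x_j^2\big).
\end{equation}

\noindent{\bf Step 2: Bootstrap.}
Since $x_5\le C$, \eqref{yj} gives $\|\nabla z\|_{L^2(Q_4)}\le C\nu^\kappa$. Poincar\'e's inequality, together with $z>0$ and $\io\theta z^2=\Sigma$, gives $\|z-1\|_2\le C\|\nabla z\|_2$. Also $\|\nabla z\|_2\le C$ on $I_5$, so \eqref{Vid} gives $|\omega|\le C(\|g\|_1+\|\nabla z\|_2)$.

Thus $z-1$ and $(g-\omega)z$ are $O(\nu^\kappa)$ in $L^2(Q_4)$. Maximal regularity, after a cutoff in time, gives $\|z-1\|_{X_2(I_{7/2})}\le C\nu^\kappa$. In particular $\|z-1\|_{H^1}\le C\nu^\kappa$ on $I_{7/2}$. Since $V\ge1/(C\nu)$, the first two assertions of the lemma follow.

Now $z-1$ and $(g-\omega)z$ are $O(\nu^\kappa)$ in $L^{5/2}(Q_{7/2})$, so $x_3\le C\nu^\kappa$. Then \eqref{yj} gives $y_3\le C\nu^{2\kappa}$. With \eqref{equi} we arrive at
\[
\|\nabla z\|_{L^2(Q_2\setminus E)}\le C\nu^{1/2+\kappa},\qquad\|\nabla z\|_{L^5(Q_2)}\le C\nu^\kappa .
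\]
Consequently, if $\|F\|_{L^2(Q_2)}\le C\nu^\kappa$ and $\|F\|_{L^q(E)}\le C\nu^{1/q}$, then
\begin{equation}\label{errors}
\iint_{Q_2}|F||\nabla z|\le C\nu^{1/2+2\kappa}+C\nu^{1/q}|E|^{4/5-1/q}\nu^\kappa\le C\nu^{1/2+2\kappa}.
\end{equation}

\noindent{\bf Step 3: Reduction to the cell flux.}
Let $\bar g=\Sigma^{-1}\io\theta g$, and solve $-\Delta\Phi=\theta(g-\bar g)$, $\dn\Phi|_\Gamma=0$. Then $\|\nabla\Phi\|_r\le C\|g\|_r$ for $r=2,q$. Moreover
\[
\io\theta g(z^2-1)=\io\theta(g-\bar g)z^2=2\io z\nabla\Phi\cdot\nabla z,\qquad
z\nabla\theta=u\nabla\Lambda-U\nabla\Lambda+(z-1)\nabla\theta .
\]
Estimate \eqref{errors} applies to $F=\nabla\Phi$, $F=U$ and $F=z-1$. So \eqref{Vid} yields
\begin{equation}\label{flux}
\int\chi\Big(\io\theta g-\Sigma\omega\Big)dt\ge\iint\chi\,u\nabla\Lambda\cdot\nabla z-C\nu^{1/2+2\kappa}.
\end{equation}

\noindent{\bf Step 4: The flux balances diffusion.}
Testing the $u$-equation with $\Lambda$ gives
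\begin{equation}\label{balance}
\io u\nabla\Lambda\cdot\nabla z=\frac bV+\frac1V\frac d{dt}\io U\Lambda+\frac1V\io\nabla U\cdot\nabla\Lambda .
\end{equation}
We integrate against $\chi$. Since $|(\chi/V)'|\le C\nu(1+|\omega|)$, the second term contributes $O(\nu^{1+\kappa})$.

For the third term, test the $u$-equation with $\log(1+u)$, as in \cite{GV2}:
\[
\frac d{dt}\io\big((1+u)\log(1+u)-u\big)+\io\frac{|\nabla u|^2}{1+u}=-V\io\big(u-\log(1+u)\big)\Delta z .
\]
A cutoff in time, $\|u\|_{L^2(Q_2)}\le C$ and $x_3\le C\nu^\kappa$ give
\[
\iint_{Q_1}\frac{|\nabla u|^2}{1+u}\le C(1+m\nu^\kappa)\le Cm\nu^\kappa .
\]
Fix $\eta>0$ and let $E_\eta=\{|U|>\eta\}\cap Q_1$. By \eqref{coerc}, $\iint_{E_\eta}(1+u)\le C_\eta\nu$. Apply \eqref{BV} to the truncation of $U$ at the levels $\pm\eta$, and the Cauchy--Schwarz inequality on $E_\eta$:
\[
\int\frac\chi V\Big|\io\nabla U\cdot\nabla\Lambda\Big|dt
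\le\frac Cm\Big(\eta+C_\eta(m\nu^{1+\kappa})^{1/2}+C_\eta\nu\Big)\le C\eta\nu+C_\eta\nu^{1+\kappa/2}.
\]
Combine this with \eqref{split}, \eqref{flux} and \eqref{balance}, and recall that $1/2+2\kappa>1$. Choosing first $\eta$ and then $\nu_0$ small proves \eqref{fineineq}.
\end{proof}

\subsection{Arbitrary solutions}

With $\sigma$ from Lemma \ref{reduced}, define $B$ on $[V_d(0),\infty)$ by
\[
\Sigma_d\log_+V_d(c)+B(V_d(c))=\int_0^c\sigma,
\]
and extend it by a constant to the left. Then $B$ is bounded, Lipschitz, constant near infinity and independent of $K$. Our storage function is
\[
S(V)=\Sigma\log_+V+B(V).
\]
For a Lipschitz weight $0\le\zeta(t)\le1$ let
\[
\cR(\zeta)=\int\zeta\Big(L-\ell-\frac d{dt}S(V)-a_1D-\frac{a_2}{1+V}\Big)dt .
\]
By \eqref{split} and \eqref{coerc}, $L-\ell-a_1D\ge\frac12D-CD^{1/q}$. By Lemma \ref{lV}, this is at least $\Sigma(\log_+V)'-C$. Integrating the term with $B$ by parts, we get
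\begin{equation}\label{crude}
\cR(\zeta)\ge-C\big(1+\|\zeta\|_{W^{1,1}}\big).
\end{equation}

\begin{proposition}\label{window}
For every $\eps>0$ there is $K_\eps$ such that, for $K\ge K_\eps$, we have $b\ge b_d/2$ and every solution on $I_6$ satisfies $\cR(\chi)\ge-\eps\nu$.
\end{proposition}

\begin{proof}
The bound on $b$ comes from Lemma \ref{lstatic}. Suppose that there are $K_n\to\infty$ and solutions with $\cR_n(\chi)<-\eps\nu_n$. By \eqref{crude}, $\nu_n$ is bounded. For large $V$ we have $\frac d{dt}S(V)=\Sigma\omega$, and $b\ge a_2$ for large $n$. So Lemma \ref{fine} shows that $\nu_n$ stays away from zero. It suffices to prove $\liminf\cR_n(\chi)\ge0$ along a subsequence.

Let $m_n=\|v_n(-6)\|_1$. By \eqref{coerc} and Lemma \ref{lstatic}, $u_n\to u_d$ in $L^p(Q_6)$. We may assume that $g_n\rightharpoonup g$ in $L^q(Q_6)$ and that $m_n\to m\in[0,\infty]$. By Lemma \ref{linear}, we may also assume that $v_n/m_n\to w$ weakly in $X_q(I_5)$, uniformly, and in $L^2(I_5;H^1)$. The limit is positive on $\overline{Q_5}$ and satisfies $\partial_tw-\Delta w=gw$.

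\smallskip\noindent{\bf Case $m=\infty$.}
Divide the $u$-equation by $m_n$ and test it with a Neumann eigenfunction $\varphi$ times a cutoff in time. In the limit, $\io u_d\nabla w\cdot\nabla\varphi=0$. So $w=w(t)$ and $g=w'/w$. Since $V_n/m_n\to w$ uniformly,
\[
\int\chi\frac d{dt}S(V_n)\,dt=-\Sigma_n\int\chi'\log\frac{V_n}{m_n}\,dt\ \longrightarrow\ \Sigma_d\int\chi\frac{w'}w\,dt=\lim\iint\chi\theta_ng_n .
\]
Hence $\cR_n(\chi)=(1-a_1)\int\chi D_n\,dt+o(1)$, as required.

\smallskip\noindent{\bf Case $m<\infty$.}
The limit $v=mw$ satisfies $\io u_d\nabla(v-\psi)\cdot\nabla\varphi=0$, so $v=c(t)+\psi$. Since $\psi$ is not constant, $m>0$. Therefore $c>0$, $c\in W^{1,q}(I_5)$, $g=g_{c,c'}$, and $V_n\to V_d(c)$ uniformly. By \eqref{Dform} and convexity, $\liminf\int\chi D_n\ge\int\chi\cD(c,c')$. Integrating the storage term by parts and using \eqref{Lsplit}, we find
\[
\liminf\cR_n(\chi)\ge\int\chi\Big(\cL(c,c')-W_\infty-\sigma(c)c'-a_1\cD(c,c')-\frac{a_2}{1+V_d(c)}\Big)dt .
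\]
This is nonnegative by Lemma \ref{reduced}.
\end{proof}

\begin{corollary}\label{global}
If $K\ge K_\eps$, every solution on $(0,T)$ satisfies
\[
\int_0^T(L-\ell)\,dt\ge\int_0^T\Big((a_1-12\eps)D+\frac{a_2-12\eps}{1+V}\Big)dt-S(V(0))-C .
\]
\end{corollary}

\begin{proof}
For the integers $k$ with $6\le k\le T-6$, let $\chi_k=\chi(\cdot-k)$ and $\nu_k=\int_{k-6}^{k+6}e\,dt$. Let $\chi_{\rm end}=1-\sum_k\chi_k$. Then $\sum_k\nu_k\le12\int_0^Te\,dt$ and $\|\chi_{\rm end}\|_{W^{1,1}(0,T)}\le15$. Add the inequalities $\cR(\chi_k)\ge-\eps\nu_k$ and $\cR(\chi_{\rm end})\ge-C$, and use that $S$ is bounded below.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{sec4}

From now on constants may depend on $K$ and on the data, but not on $T$ or $\gamma$. We build competitors by prescribing $v$ and reading $f$ from the equation. The same device gives admissible triples in \cite{GMR}.

\begin{lemma}\label{upper}
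For every large $M\le\infty$ and every $T\ge1$ there is an admissible triple with
\[
v\le M+C,\qquad\int_0^T(L-\ell)\,dt\le C+(b+o(1))\frac TM .
\]
Here $C$ is independent of $M$, and $o(1)\to0$ as $M\to\infty$, uniformly in $T$. Also, for every $c>0$ there is an admissible triple with $\int_0^TL\,dt\le W(c)T+C(c)$.
\end{lemma}

\begin{proof}
Let $G_h$ be the mollification of $G$ at scale $h$ with an even kernel. Let $\rho_h$ be $G_h(u_d)$ plus the constant that restores the mass $\io u_d$. Then $\dn\rho_h=0$. Since $G\in C^1$, as $h\to0$ we have
\[
\rho_h\to u_*\text{ in }C^1,\qquad\|\rho_h-u_*\|_\infty=o(h),\qquad\|\Delta\rho_h\|_\infty=o(1/h),\qquad\|\partial_h\rho_h\|_\infty\le C .
\]
Fix $h_0$ so small that $\rho_h\ge\frac12\min u_d$ and $|\log\rho_h|\le\frac12h_0^{-2}$ for $h\le h_0$. For $M\ge h_0^{-2}$ and $t\in[1,T]$ put
\[
\frac1{h(t)}=\min\big\{h_0^{-1}+t-1,\ h_0^{-1}+T-t,\ \sqrt M\big\},\qquad v=h^{-2}+\log\rho_h .
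\]
On $[0,1]$ let $v$ be the affine interpolation between $v^0$ and $v(1)$. Let $u\in X_q(0,T)$ solve the linear $u$-equation, and set $g=(\partial_tv-\Delta v)/v$ and $f=u^s+g$. This triple is admissible. Since $|\nabla v|\le C$ and the mass is conserved, Moser's iteration gives $0\le u\le C$. The cost on $[0,1]$ is therefore bounded.

On $[1,T]$ write $\rho=\rho_{h(t)}$ and $Z=\io(u-\rho)^2/\rho$. Since $\partial_tu=\nabla\cdot(\rho\nabla(u/\rho))$, Poincar\'e's inequality gives
\begin{equation}\label{relax}
Z'=-2\io\rho\Big|\nabla\frac u\rho\Big|^2-\io\frac{u^2}{\rho^2}\partial_t\rho\le-\frac ZC+C|h'| .
\end{equation}
So $\int_1^TZ\,dt\le C$. Next, $|h'|\le h^2$ gives $|g|\le Ch$. On the set $\{h=M^{-1/2}\}$ we even have $|g|=o(h)$, and the integral of $h^2$ over its complement is bounded. As $u$ and $g$ are bounded, \eqref{Dform} gives $D\le C(Z+\|\rho-u_*\|_2^2+\|g\|_2^2)$. Therefore
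\[
\int_1^TD\,dt\le C+o(1)\frac TM .
\]
Finally,
\[
\io\theta g-\frac d{dt}\io\theta\log v=\io\nabla\Big(\frac\theta v\Big)\cdot\nabla v\le\io\frac{\nabla\theta\cdot\nabla\log\rho}v=(b+o(1))h^2
\]
as $h\to0$. Since $v(T)=v(1)$, the first assertion follows from \eqref{split}.

For the second, take instead $v=c+\psi$ for $t\ge1$. Then \eqref{relax}, with $\rho=u_d$ and no term $h'$, shows that $\|u-u_d\|_2$ decays exponentially. Since $|L-W(c)|\le C(c)\|u-u_d\|_2$, the proof is complete.
\end{proof}

Fix $\eps_0=a_1/24$ and take $K_0\ge K_{\eps_0}$.

\smallskip\noindent{\bf Case (a).}
Here $a_2=a_1$. By Corollary \ref{global}, every admissible triple satisfies
\begin{equation}\label{strict}
\int_0^T(L-\ell)\,dt\ge\frac{a_1}2\int_0^Te\,dt-C .
\end{equation}
Lemma \ref{upper} with $M=\infty$ gives $J_T^*\le\ell T+C$. Hence $|J_T^*-\ell T|\le C$, and $\int_0^Te\,dt\le C$ for every optimal solution. By \eqref{coerc}, this bounds the first two terms of \eqref{turnpike} and gives $\|g\|_{L^q(Q)}\le C$. Lemma \ref{linear} on $(t-1,t)$ then yields $\min v(t)\ge V(t)/C$ for $t\ge1$. This bounds the third term.

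\smallskip\noindent{\bf Case (b).}
Let $W(c)=W_\infty-2\delta_0$ with $\delta_0>0$. By Lemma \ref{lstatic}, we can enlarge $K_0$ so that $\ell\ge W(c)+\delta_0$. Lemma \ref{upper} and Corollary \ref{global} give
\[
-\delta_0T+C\ge J_T^*-\ell T\ge-(|a_2|+a_1)\int_0^T\frac{dt}{1+V}-C .
\]
Since $V$ is comparable to $\|v\|_2$, both assertions follow.\hfill$\square$

\section{The size of the stock}\label{sec5}

\subsection{Proof of Theorem \ref{T2}}

Put $\Theta=T/V_\gamma$. Then $\Theta\to\infty$, $\Theta=o(T)$, $\gamma T=o(\Theta)$ and $\gamma|\Omega|V_\gamma^2=b/V_\gamma$. Lemma \ref{upper} with $M=V_\gamma$ gives
\begin{equation}\label{up2}
J_T^*-\ell T\le\big(\tfrac32+o(1)\big)b\,\Theta .
\end{equation}
By \eqref{strict}, an optimal solution therefore satisfies
\begin{equation}\label{apriori}
\int_0^T\big(e+\gamma\|v\|_2^2\big)dt\le C\Theta .
\end{equation}
In particular, replacing $\|v-v_d\|_2^2$ by $\|v\|_2^2$ changes its cost by $o(\Theta)$.

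Fix a small $\eps>0$, and use the notation from the proof of Corollary \ref{global}. Call $k$ \emph{good} if $\nu_k\le\nu_0(\eps)$, and \emph{bad} otherwise. Let $N$ be the union of $\{\chi_{\rm end}>0\}$ and of the intervals $(k-6,k+6)$ with $k$ bad, and let $N^c=(0,T)\setminus N$. By \eqref{apriori}, $|N|\le C_\eps\Theta=o(T)$.

We repeat the summation in Corollary \ref{global}. For good $k$ we use Lemma \ref{fine}, for bad $k$ Proposition \ref{window} with $\eps_0$, and for $\chi_{\rm end}$ estimate \eqref{crude}. The errors of the bad indices add up to at most $\frac{a_1}2\int_Ne$. They are absorbed by the main terms on $N$, because $D+b/V\ge a_1e$. The errors of the good indices add up to at most $C\eps\Theta$. Thus
\[
\int_0^T(L-\ell)\,dt\ge\int_{N^c}\frac bV\,dt-C\eps\Theta-C .
\]
On $N^c$ we have $\|z-1\|_2\le\eps$, so $\|v\|_2^2\ge(1-C\eps)|\Omega|V^2$. Let $Y=V/V_\gamma$, and note that $\frac1Y+\frac{Y^2}2\ge\frac32+\frac12(Y-1)^2$. Using \eqref{apriori} again,
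\[
\frac{J_T^*-\ell T}{b\,\Theta}\ge\frac32+\frac1{2T}\int_{N^c}(Y-1)^2dt+\frac1{2T|\Omega|}\int_N\Big\|\frac v{V_\gamma}\Big\|_2^2dt-C\eps-o(1).
\]
As $\eps$ is arbitrary, this and \eqref{up2} prove the expansion of $J_T^*$. They also bound the two averages by $C\eps+o(1)$. Writing $v/V_\gamma-1=Y(z-1)+(Y-1)$ on $N^c$ and using $|N|=o(T)$, we obtain the convergence of $v/V_\gamma$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

In this proof no constant depends on $K$.

\smallskip\noindent{\bf Step 1: The limit $K\to\infty$.}
Each positive $c\in W^{1,q}(0,T)$ with $c(0)=c_0$ gives an admissible triple $(u_d,\,c+\psi,\,u_d^s+g_{c,c'})$. Its cost is $\mathcal I(c)=\int_0^T\cL(c,c')\,dt$, whatever $K$ is.

Fix $T$ and take optimal solutions for $K_n\to\infty$. Their costs are at most $\inf\mathcal I$. So $u_n\to u_d$ in $L^p(Q)$, and $g_n$ is bounded in $L^q(Q)$. By Lemma \ref{linear}, $v_n$ is bounded in $X_q(0,T)$ and bounded away from zero. As in Proposition \ref{window}, a subsequence converges uniformly to $c+\psi$, with $c>0$ and $c(0)=c_0$. By lower semicontinuity, $c$ minimizes $\mathcal I$. It remains to describe these minimizers as $T\to\infty$.

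\smallskip\noindent{\bf Step 2: Bounds and a first integral.}
The competitor $\tilde c=(\sqrt{c_0}+\min\{t,T-t\})^2$ has $\cD+|P|\le C/\tilde c$. The middle term of \eqref{Lsplit} is a total derivative, and its integral vanishes. So $\min\mathcal I\le W_\infty T+C$. Since $\int^\infty\sigma=\infty$, Lemma \ref{reduced} shows that every minimizer satisfies
\begin{equation}\label{cbounds}
c(T)\le C,\qquad\int_0^T\frac{dt}{1+c}\le C .
\end{equation}
Hence $\bar c=\max c$ tends to infinity with $T$, and it is attained in $(0,T)$ when $T$ is large.

For $c>0$, the function $\cL$ is $C^2$, and it is strictly convex and superlinear in $r$. Locally in $c$ we have $|\cL_c|+|\cL_r|\le C(1+|r|^q)$. So the Euler--Lagrange equation $\frac d{dt}\cL_r=\cL_c$ holds, $c\in C^1$, and $\cL-c'\cL_r$ is constant (see \cite{BGH}). Evaluating the constant at a maximum point gives
\begin{equation}\label{energy}
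\int_0^{c'}r\,\cL_{rr}(c,r)\,dr=W(c)-W(\bar c).
\end{equation}

\noindent{\bf Step 3: Integration.}
Differentiating under the integral sign, and using $\io\theta_d\Delta\psi=-b_d$, we find
\[
c^2W'(c)\to-b_d,\qquad c^2\cL_{rr}(c,r)\to A\qquad\text{as }c\to\infty,\ r/c\to0 .
\]
For each sign of $c'$, the left side of \eqref{energy} increases with $|c'|$. For large $c$ the right side is $O(1/c)$, so $|c'|/c$ is small. Given $\eps>0$, there is therefore $c_2>\max\{c_0,c(T)\}$, independent of $T$, such that $W'<0$ on $[c_2,\infty)$ and
\begin{equation}\label{ode}
(c')^2=(1+O(\eps))\,\frac{2b_d}A\,c\Big(1-\frac c{\bar c}\Big)\qquad\text{where }c\ge c_2 .
\end{equation}

By \eqref{H} and $W(0+)=\infty$, we have $\inf_{(0,c_2]}W>W(\bar c)$ for large $T$. So, by \eqref{energy}, $c'$ vanishes only where $c=\bar c$. This happens at a single time $t_*$. Indeed, between two such times $c$ would be constant, and the Euler--Lagrange equation would give $W'(\bar c)=0$.

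We can thus write $c=\bar c\sin^2\varphi$, with $\varphi:[0,T]\to(0,\pi)$ continuous and increasing, and $\varphi(t_*)=\pi/2$. For $t\ne t_*$, \eqref{ode} becomes
\[
\varphi'=(1+O(\eps))\Big(\frac{b_d}{2A\bar c}\Big)^{1/2}\qquad\text{where }c\ge c_2 .
\]
By \eqref{cbounds}, the set $\{c<c_2\}$ consists of two end intervals of bounded length. On them $\varphi$ tends to $0$ and to $\pi$, respectively. Letting $T\to\infty$ and then $\eps\to0$, we get
\[
\frac{\bar c}{T^2}\to\frac{b_d}{2\pi^2A},\qquad\max_{[0,T]}\Big|\varphi(t)-\frac{\pi t}T\Big|\to0,
\]
uniformly over the minimizers. Together with Step 1, this proves the theorem.\hfill$\square$

\appendix
\section{Two-sided bounds for a linear equation}

We prove Lemma \ref{linear}. Let $\mathcal U_g(t,t')$ be the evolution operator of $\partial_t-\Delta-g$ with Neumann conditions. We use $\|e^{t\Delta}\|_{L^r\to L^\infty}\le Ct^{-3/(2r)}$ for $t\le\tau$.

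Let $r\in\{3,\infty\}$, $w(t)=\mathcal U_g(t,0)w_0$ with $w_0$ bounded, and $n(t)=\sup_{t'\le t}(t')^{3/(2r)}\|w(t')\|_\infty$. Duhamel's formula and H\"older's inequality in time give
\[
n(t)\le C\|w_0\|_r+CMt^{1-5/(2q)}n(t).
\]
Since $q>5/2$, the last term is absorbed on intervals of a fixed small length. By iteration,
\[
\|\mathcal U_g(t,t')\|_{L^r\to L^\infty}\le C(t-t')^{-3/(2r)} .
\]
The adjoint operator has the same form, so $\mathcal U_g(t,t')$ maps $L^1$ to $L^{3/2}$. By interpolation it maps $L^{3/2}$ to $L^3$. Composing the three bounds gives $\mathcal U_{\pm g}(t,0)v(0)\le Cm$ for $t\ge\delta/2$.

The Cauchy--Schwarz inequality in the Feynman--Kac formula gives
\[
\big(e^{t\Delta}v(0)\big)^2\le\big(\mathcal U_g(t,0)v(0)\big)\big(\mathcal U_{-g}(t,0)v(0)\big),
\]
first for smooth $g$ and then by approximation in $L^q$. The Neumann heat kernel is positive, so $e^{t\Delta}v(0)\ge m/C$ for $t\ge\delta$. This proves the lower bound. The bound in $X_q$ follows from maximal regularity after a cutoff in time.

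If $v(0)=v^0$, use the case $r=\infty$, the inequality $e^{t\Delta}v^0\ge\min v^0$, and maximal regularity without a cutoff.\hfill$\square$

\end{document}
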